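# Euclidean embedding with dense positive outliers: convex recovery and the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a Euclidean distance matrix on $n$ points from $m$ random noisy distances, some of which carry positive outlier errors. Existing risk bounds without incoherence require the fraction $\varepsilon$ of corrupted pairs to vanish. We show that a semidefinite program is consistent for any fixed $\varepsilon<1$ as soon as $m/n\to\infty$, provided that the relative area $\beta$ of the largest almost fully corrupted block tends to zero. The outliers may have any size, and their positions are unknown. For Gaussian noise of level $\eta$, diameter $R$ and fixed dimension, we prove that the minimax mean squared error is of order $R^4\beta+R^2\eta^2\varepsilon/\log^3(m/n)$, up to a remainder that is polynomially small in $m/n$. The estimator attaining this rate is not convex. The semidefinite program attains the minimax mean absolute error when the outliers may depend on the noise.

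## 1 Introduction

Euclidean embedding asks for the positions of $n$ points in $\mathbb R^r$ when only some of their distances have been measured, and only approximately. In many applications some measurements also carry large errors of one sign. For instance, a radio signal with no line of sight takes a detour, and the reported distance is too long. In an obstructed environment this may affect most measurements.

Convex models for such data were proposed in [1, 2]. Zhang, Zhao and Ding [3] gave a statistical analysis of the Euclidean distance matrix (EDM) model of [2]. Suppose that $m\gtrsim n\log n$ pairs are sampled and that $k$ entries are corrupted. For bounded distances, noise and outliers, their Theorem 1 bounds the mean squared error per entry by a multiple of

$$\frac{rn\log n}{m}+\frac{kn^2\log^2 n}{m^2}+\sqrt{\frac{\log n}{m}}.\tag{1}$$

The problem is related to robust principal component analysis. The guarantees of [4, 5] assume incoherence and a small fraction of randomly placed outliers. Recent results for distances [6, 7] treat sparse outliers under full or anchor based observation. Without incoherence, the best bound known to us is that of Klopp, Lounici and Tsybakov [8, Corollary 11]. It has order

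$$\Big(\frac{rn}{m}+\frac{k}{n^2}\Big)\log n,\tag{2}$$

and it is minimax up to the logarithm for general low-rank matrices with $k$ outliers. Liu and Weng [9] removed the logarithm when there are no outliers. Both (1) and (2) are uninformative when a fixed fraction of the pairs is corrupted.

In this paper we show that, for positive outliers, the term $k/n^2$ splits into two parts, each of which can be much smaller. Let $\varepsilon$ be the fraction of corrupted pairs. Let $\beta\le 4\varepsilon/3$ be the relative area of the largest block in which the fraction of clean pairs is at most a fixed number $q$. We prove the following, with constants depending on $r$, $q$ and the uniformity of the sampling.

- A semidefinite program has error $O(\beta+n/m)$ without noise. With sub-Gaussian noise it is consistent whenever $\beta\to0$ and $m/n\to\infty$, even if 99% of the pairs are corrupted (Theorem 1 and Corollary 1).
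- For the outlier model of [3] with Gaussian noise, the minimax mean squared error has order
$$R^4\beta+\frac{R^2\eta^2\,\varepsilon}{\log^3(m/n)},\tag{3}$$
up to an additive $O(R^4(n/m)^{1/3})$. Theorem 2 gives the upper bound. Theorem 3 gives the lower bound for $m\le n^{3/2}$ and $\beta\gtrsim 1/n$.

Several ideas come from earlier work. Carpentier, Delattre, Roquain and Verzelen [10] found the rates $\log^{-1/2}$ and $\log^{-3/2}$ for a single location parameter under one-sided contamination. We follow them in using low quantiles, Chebyshev-type test functions and moment matching. Chatterjee [11] showed, asymptotically, that a known dense pattern of observed entries permits stable completion exactly when its graphon limit is positive almost everywhere. Proposition 1 is a quantitative one-sided counterpart of his result. Our convex model is a soft form of maximum variance unfolding [12]. Other borrowed techniques are credited where they are used.

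Section 2 describes the model. Section 3 contains the upper and lower bounds. Section 4 treats the embedding dimension and outlier detection, Section 5 gives examples, and Section 6 concludes.

We use the following notation.

- $N=n(n-1)$ and $M=m/n$. We assume $n\ge2$ and $M\ge2$.
- $\|A\|_p^p=N^{-1}\sum_{i,j}|A_{ij}|^p$ is the *averaged* entrywise norm, and $\|A\|_F$ is the Frobenius norm.
- $t_\pm=\max\{\pm t,0\}$, applied entrywise to matrices.
- $J=I_n-\mathbf 1\mathbf 1^T/n$ is the centering matrix, and $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues.
- $C$ denotes absolute constants. The constants $C_*$ may depend on $r$, on the parameters $q,\mu$ below, and on the sub-Gaussian constants of the noise.

## 2 An EDM based embedding model with dense outliers

Let $z_1,\dots,z_n\in\mathbb R^r$ have distances $\bar d_{ij}\le R$, and put $\overline D_{ij}=\bar d_{ij}^2$. By Schoenberg's criterion, the EDMs of diameter at most $R$, in any dimension, form the compact convex set

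$$\mathcal E=\{D=D^T:\ \operatorname{diag}(D)=0,\ -JDJ\succeq0,\ D_{ij}\le R^2\}.$$

We observe pairs $e_l$ and real numbers

$$\tilde d_l=\bar d_{e_l}+s_l+\eta\xi_l,\qquad l=1,\dots,m.$$

**Assumption 1.** The pairs $e_l$ are i.i.d., and $\mu^{-1}\le\binom n2\,\mathbb P(e_l=\{i,j\})\le\mu$ for all $i\neq j$. The $\xi_l$ are i.i.d. with mean 0 and variance 1.

Thus every nonnegative symmetric $A$ with zero diagonal satisfies

$$\mu^{-1}\|A\|_1\le \mathbb E A_{e_l}\le\mu\|A\|_1.\tag{4}$$

**Assumption 2.** There are unobserved marks $\chi_l\in\{0,1\}$ such that the $(e_l,\chi_l)$ are i.i.d. and independent of the noise. We have $s_l\ge0$ for all $l$, and $s_l=0$ if $\chi_l=1$. Otherwise the $s_l$ are arbitrary and may depend on all the other variables.

Put $h_{ij}=\mathbb P(\chi_l=1\mid e_l=\{i,j\})$ and $h_{ii}=1$. The model of [3] is the case of *fixed outliers*: $s_l=\bar s_{e_l}$ for a deterministic symmetric matrix $\bar s\ge0$ with zero diagonal. In that case we take $h_{ij}=\mathbb 1\{\bar s_{ij}=0\}$, let $k$ be the number of nonzero entries of $\bar s$, and put $\varepsilon=k/N$.

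Fix $q\in(0,1/4]$. For $I,I'\subseteq\{1,\dots,n\}$ write $h(I,I')=\sum_{I\times I'}h_{ij}$, and define

$$\kappa_q=\max\{|I||I'|:\ h(I,I')\le q|I||I'|\},\qquad \beta=\kappa_q/N.$$

The number $\kappa_q$ is nondecreasing in $q$, and

$$h(I,I')\ge q(|I||I'|-\kappa_q)\quad\text{for all } I,I'.\tag{5}$$

**Lemma 1.** For fixed outliers, $\kappa_q\le4k/3$. If the pairs are declared clean independently, each with probability at least $2q$, then the resulting pattern has $\kappa_q\le20n/q$ with probability at least $1-e^{-n}$.

*Proof.* At least three quarters of the entries of a block in the definition of $\kappa_q$ are outliers. This gives the first claim.

For a block of area $a$, the number $h(I,I')/2$ is a sum of independent $[0,1]$-valued variables and has mean at least $qa$. By Chernoff's bound, $\mathbb P(h(I,I')\le qa)\le e^{-qa/8}$. Now take a union bound over the at most $4^n$ blocks with $a>20n/q$. ∎

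Given a shift $c\in\mathbb R$ and a weight $\alpha>0$, put $y_l=(\tilde d_l+c)_+^2$. Our convex model is

$$\min_{D\in\mathcal E}\quad\frac1m\sum_{l=1}^m(D_{e_l}-y_l)_+-\frac{\alpha}{n-1}\operatorname{tr}(-JDJ).\tag{6}$$

This is a semidefinite program, and its trace term equals $\alpha\|D\|_1$. Since $(D_{e_l}-y_l)_+=\min_{S\ge0}|y_l-D_{e_l}-S|$, the outliers are not penalized at all. The trace is rewarded, whereas a nuclear norm model penalizes it.

## 3 Recovery error bounds

In all proofs we rescale so that $R=1$. An *error matrix* is a matrix $\Delta=D-\overline D$ with $D\in\mathcal E$, so its entries lie in $[-1,1]$. It can have full rank, and it can be concentrated on a few rows. The next lemma supplies weights that take the place of incoherence. Its proof is a balancing argument in the spirit of Forster [13].

**Lemma 2.** Let $\Delta$ be an error matrix and $p\in\{1,2\}$. There are numbers $a_i\ge0$ and unit vectors $u_i,v_i$ such that

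$$\Delta_{ij}=a_ia_j\langle u_i,v_j\rangle,\qquad \Big(\sum_ia_i^p\Big)^2\le8rN\|\Delta\|_p^p.$$

*Proof.* Suppose that $\zeta\in\mathbb R^n$ satisfies $\sum\zeta_i=0$ and $\sum\zeta_iz_i=0$. Then $\zeta^T\overline D\zeta=0$ and $\zeta^TD\zeta\le0$. Hence $\Delta$ has at most $r+1$ positive eigenvalues, and

$$\Delta=XX^T-YY^T\quad\text{for some }X\in\mathbb R^{n\times(r+1)},\ Y\in\mathbb R^{n\times n}.$$

Since $\Delta_{ii}=0$, the rows of $X$ and $Y$ satisfy $|x_i|=|y_i|$. By compactness, some such representation minimizes $\sum|x_i|^p$. Fix it and put $a_i=\sqrt2|x_i|$ and $w_i=a_i^p$. Let $\hat x_i,\hat y_i$ be the normalized rows, chosen as arbitrary unit vectors when $a_i=0$.

Replace a column $x$ of $X$ and a column $y$ of $Y$ by $x\cosh t+y\sinh t$ and $x\sinh t+y\cosh t$. This preserves $XX^T-YY^T$, and zero rows remain zero. The derivative of $\sum|x_i|^p$ at $t=0$ must vanish for every choice of the two columns. Therefore $\sum w_i\hat x_i\hat y_i^T=0$.

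Put $u_i=(\hat x_i,\hat y_i)/\sqrt2$ and $v_i=(\hat x_i,-\hat y_i)/\sqrt2$. The factorization holds, and since the cross term vanishes,

$$4\sum_{i,j}w_iw_j\langle u_i,v_j\rangle^2=\Big\|\sum w_i\hat x_i\hat x_i^T\Big\|_F^2+\Big\|\sum w_i\hat y_i\hat y_i^T\Big\|_F^2\ge\frac{(\sum w_i)^2}{r+1}.$$

The last step holds because the first matrix has order $r+1$ and trace $\sum w_i$. The left side is at most $4\sum|\Delta_{ij}|^p$, and $r+1\le2r$. ∎

The key step is to show that a substantial positive part of $\Delta$ must be visible on the clean pairs.

**Proposition 1.** Let $R=1$. There is $K=K(r,q)$ with $1\le K\le(2r/q)^{Cr}$ such that every error matrix satisfies, for $p\in\{1,2\}$,

$$\|\Delta_+\|_p^p\le\tfrac14\|\Delta\|_p^p+K\big(H_p(\Delta)+\beta\big),\qquad H_p(\Delta):=\frac1N\sum_{i,j}h_{ij}(\Delta_{ij})_+^p.\tag{7}$$

*Proof.* We may assume $\|\Delta_+\|_p^p>\frac14\|\Delta\|_p^p$. Take the factorization of Lemma 2 and put

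$$w_i=a_i^p,\qquad W=\sum w_i,\qquad \rho_{ij}=\langle u_i,v_j\rangle,\qquad \theta=\frac1{128r}.$$

Let $\nu$ be the probability measure giving mass $w_iw_j/W^2$ to $(i,j)$. By Lemma 2,

$$\int\rho_+\,d\nu\ge\int\rho_+^p\,d\nu=N\|\Delta_+\|_p^p/W^2\ge4\theta.$$

Hence $\nu(\rho\ge2\theta)\ge2\theta$. Call a pair *bad* if $\rho_{ij}<\theta$.

We first find a heavy block with few bad pairs. We use the hyperplane rounding from Rothvoss's proof [14] of Lovett's bound for low-rank matrices. For independent standard Gaussian vectors $g_1,\dots,g_t$, let

$$I=\{i:\langle g_l,u_i\rangle>0\ \forall l\},\qquad I'=\{j:\langle g_l,v_j\rangle>0\ \forall l\}.$$

Then $(i,j)\in I\times I'$ with probability $P(\rho_{ij})^t$, where $P(x)=\frac14+\frac{\arcsin x}{2\pi}$. Since $P(2\theta)/P(\theta)\ge1+\theta/\pi$, there is an integer $t\le Cr\log(2r/q)$ with $P(\theta)^t\le\frac{q\theta}8P(2\theta)^t$. For this $t$,

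$$\mathbb E\Big[\nu(I\times I')-\frac8q\,\nu(\text{bad pairs in }I\times I')\Big]\ge2\theta P(2\theta)^t-\frac8qP(\theta)^t\ge\theta4^{-t}.$$

Fix an outcome for which the bracket is at least $\theta4^{-t}$, and put $V=\sum_{I\times I'}w_iw_j$. Then $V\ge\theta4^{-t}W^2$, and the bad pairs contribute at most $qV/8$ to $V$.

Next we truncate the weights. Let $\bar w$ be a weighted median on $I$, so that each of the sets $I_-=\{i\in I:w_i\le\bar w\}$ and $I_+=\{i\in I:w_i\ge\bar w\}$ carries at least half of $\sum_Iw_i$. Define $\bar w'$ and $I'_\pm$ in the same way. The block $I_+\times I'_+$ has weight at least $V/4$, so it contains a pair that is not bad. For that pair,

$$1\ge\Delta_{ij}^p\ge\theta^p\bar w\bar w'.$$

Apply (5) to the sets $\{i\in I_-:w_i>x\}$ and $\{j\in I'_-:w_j>y\}$, and integrate over $(x,y)\in[0,\bar w]\times[0,\bar w']$. This gives

$$\sum_{I_-\times I'_-}h_{ij}w_iw_j\ge q\big(V/4-\kappa_q\theta^{-p}\big).$$

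Removing the bad pairs, we obtain $NH_p(\Delta)\ge\theta^pqV/8-q\kappa_q$. Finally, $N\|\Delta_+\|_p^p\le W^2\le4^tV/\theta$. So (7) holds with $K=8\cdot4^t/(q\theta^3)$. ∎

We now compare sample averages with expectations. The proof combines Grothendieck's inequality, used in a similar way in [15], with the usual split into light and heavy pairs.

**Proposition 2.** Let $R=1$. Let $(e_l,\delta_l,f_l)$ be i.i.d., where $\delta_l\in\{0,1\}$ and $\mathbb P(\delta_l=1\mid e_l)\le\omega$. Suppose that $f_l:\mathbb R\to\mathbb R$ is $\delta_l$-Lipschitz with $f_l(0)=0$. Let $0<\tau\le\omega$. With probability at least $1-2e^{-n}$, every error matrix satisfies

$$\Big|\frac1m\sum_lf_l(\Delta_{e_l})-\mathbb Ef_1(\Delta_{e_1})\Big|\le\tau\|\Delta\|_2^2+\frac{C\mu\omega r}{\tau M}.$$

*Proof.* Put $\lambda=\mu\omega m$. Let $Z(x)$ be $m$ times the supremum of the left side over $\|\Delta\|_2^2\le x$. Symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] give

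$$\mathbb EZ(x)\le4\,\mathbb E\sup_{\|\Delta\|_2^2\le x}\Big|\sum_l\sigma_l\delta_l\Delta_{e_l}\Big|,$$

where the $\sigma_l$ are independent random signs.

Put $\Lambda=8rx$. Apply Lemma 2 with $p=2$ and set $g_i=\lfloor a_i^2/\sqrt\Lambda\rfloor+1$. Then

$$\Delta_{ij}=\sqrt{\Lambda g_ig_j}\,\langle u_i',v_j'\rangle\quad\text{with } |u_i'|,|v_j'|\le1.$$

The vector $g$ has positive integer entries with sum at most $2n$. There are $\binom{2n}n\le4^n$ such vectors. Write $g^{(l)}=g_ig_j$ when $e_l=\{i,j\}$, and define

$$U=\max_g\sum_l\delta_l\min\{1,ng^{(l)}/\lambda\}.$$

For fixed $g$, the sum has mean at most $8n$ by (4). Hence $\mathbb Ee^U\le4^ne^{8(e-1)n}$, and so $\mathbb EU\le16n$.

At most $U$ indices have $\delta_l=1$ and $g^{(l)}>\lambda/n$. They contribute at most $U$ to the Rademacher sum. Over the remaining indices, $\sum\delta_l\Lambda g^{(l)}\le\Lambda\lambda U/n$.

Grothendieck's inequality states that $|\sum B_{ij}\langle u_i',v_j'\rangle|\le2\max\sum B_{ij}b_ib_j'$ for any real matrix $B$, where the maximum is over sign vectors $b,b'$. The remaining contribution is therefore at most twice the maximum of $16^n$ Rademacher sums, indexed by $(g,b,b')$. Conditionally on the sample, each has variance at most $\Lambda\lambda U/n$, so their expected maximum is at most $C\sqrt{\Lambda\lambda U}$. Thus

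$$\mathbb EZ(x)\le C\big(n+\sqrt{rx\lambda n}\big).$$

The centered summands in $Z(x)$ are bounded by 2 and have total variance at most $\lambda x$. Talagrand's inequality [17, Theorem 12.5] gives $Z(x)\le2\mathbb EZ(x)+C(\sqrt{\lambda xt}+t)$ with probability at least $1-e^{-t}$.

Apply this with $x_j=2^jx_0$ and $t_j=2^jn$ for $j\ge0$, where $x_0=C_1r\lambda n/(\tau m)^2$. Note that $\tau mx_0\ge C_1n$. If $C_1$ is large, then with probability at least $1-2e^{-n}$,

$$Z(x_j)\le C2^j\big(n+\sqrt{rx_0\lambda n}\big)\le\tau mx_j/2\quad\text{for all }j.$$

For a given $\Delta$, use the least $j$ with $x_j\ge\|\Delta\|_2^2$. It satisfies $x_j\le2\|\Delta\|_2^2+x_0$. ∎

When $f_l$ is given only on an interval containing the possible values of $\Delta_{e_l}$, we extend it by constants. We can now bound the error of the convex model.

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that $\alpha>0$, $c\in\mathbb R$ and $w\ge0$ satisfy

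$$\mathbb P(\eta\xi_1<-c)\le\frac{\alpha}{8\mu},\qquad\mathbb P(\eta\xi_1\le w-c)\ge2\mu K\alpha.\tag{8}$$

Then, with probability at least $1-2e^{-n}$, every solution $\widehat D$ of (6) satisfies

$$\frac{\|\widehat D-\overline D\|_2^2}{R^4}\le\frac{\|\widehat D-\overline D\|_1}{R^2}\le CK\Big(\beta+\frac wR+\frac{\mu^2r}{\alpha M}\Big).\tag{9}$$

If $h_{ij}=q$ for all $i\ne j$, one may take $K=1/q$ in (8), and the right side of (9) may be replaced by $C\big(w/R+\mu^2r/(\alpha M)\big)$.

*Proof.* The first inequality is clear, and we may assume $w\le1$. In the general case put $\bar h=1$. In the special case put $\bar h=q$ and note that (7) holds trivially with $K=1/q$ and with $\beta$ replaced by 0.

Let $A_l=\mathbb 1\{\eta\xi_l<-c\}$. Let $B_l$ be the product of $\chi_l\mathbb 1\{\eta\xi_l\le w-c\}$ and an independent Bernoulli variable. By (8), the mean of that variable can be chosen so that $\mathbb P(B_l=1\mid e_l)=2\mu K\alpha h_{e_l}$. We claim that, for all $t$,

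$$(\overline D_{e_l}+t-y_l)_+-(\overline D_{e_l}-y_l)_+\ \ge\ f_l(t):=B_l(t-3w)_+-A_lt_-.$$

For $t\ge0$, the left side is nonnegative and nonincreasing in $y_l$. Moreover, $B_l=1$ implies $y_l\le(\bar d_{e_l}+w)^2\le\overline D_{e_l}+3w$. For $t<0$, the left side is at least $t$. It equals 0 when $A_l=0$, because then $y_l\ge\overline D_{e_l}$. This proves the claim. The functions $f_l$ do not involve the $s_l$, so they are i.i.d.

Let $\Delta=\widehat D-\overline D$. Optimality of $\widehat D$ and (7) give

$$\frac1{\alpha m}\sum_lf_l(\Delta_{e_l})\le2\|\Delta_+\|_1-\|\Delta\|_1\le-\tfrac12\|\Delta\|_1+2K\big(H_1(\Delta)+\beta\big).$$

Now apply Proposition 2 with $\delta_l=\max\{A_l,B_l\}$, $\omega=3\mu K\bar h\alpha$ and $\tau=\alpha/8$. Together with (4) and (8), it gives

$$\frac1{\alpha m}\sum_lf_l(\Delta_{e_l})\ge2K\big(H_1(\Delta)-3w\bar h\big)-\tfrac18\|\Delta\|_1-\tfrac18\|\Delta\|_2^2-\frac{C\mu^2K\bar hr}{\alpha M}.$$

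Compare the two displays. The terms in $H_1(\Delta)$ cancel, and $\|\Delta\|_2^2\le\|\Delta\|_1$. Hence

$$\tfrac14\|\Delta\|_1\le2K\beta+CK\bar h\Big(w+\frac{\mu^2r}{\alpha M}\Big).\qquad∎$$

**Corollary 1.** The right side of (9) can be replaced by

- (a) $C_*\big(\beta+\eta/R+1/M\big)$, with $(\alpha,c)$ depending only on $r,q,\mu,\eta$;
- (b) $C_*\big(\beta+\frac{\eta}{R\sqrt{\log M}}+M^{-1/2}\big)$ if $\xi_1$ is sub-Gaussian, with $(\alpha,c)$ depending also on $M$ and the law of $\xi_1$.

*Proof.* For (a), take $\alpha=1/(4\mu K)$, $c=\eta\sqrt{8\mu/\alpha}$ and $w=c+2\eta$. Chebyshev's inequality gives (8).

For (b), put $\Lambda=16\mu^2K$. We may assume $M\ge\Lambda^4$, since otherwise the bound is trivial. Let $Q$ be the quantile function of $\eta\xi_1$, so that $\mathbb P(\eta\xi_1<Q(u))\le u\le\mathbb P(\eta\xi_1\le Q(u))$. Put

$$u_j=\Lambda^jM^{-1/2},\qquad 0\le j\le j_0:=\Big\lfloor\frac{\log M}{4\log\Lambda}\Big\rfloor.$$

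These levels lie in $[M^{-1/2},1/2]$, so $|Q(u_j)|\le C_*\eta\sqrt{\log M}$. Hence some $j<j_0$ satisfies

$$w:=Q(u_{j+1})-Q(u_j)\le C_*\eta/\sqrt{\log M}.$$

Then (8) holds with $c=-Q(u_j)$ and $\alpha=8\mu u_j$. ∎

When outliers are very rare, it is better to average the noise. For completeness we treat this case under the standing assumption of [3] that the noise is smaller than the distances.

**Proposition 3.** Suppose that the outliers are fixed and $|\eta\xi_l|\le R$. Put $y_l'=\min\{\tilde d_l^2,4R^2\}-\eta^2$, and let $\widehat D$ minimize $\sum_l(D_{e_l}-y_l')^2$ over $\mathcal E$. With probability at least $1-2e^{-n}$,

$$\|\widehat D-\overline D\|_2^2\le C\mu^3R^4\,(rn/m+\varepsilon).$$

*Proof.* Put $\zeta_l=y_l'-\overline D_{e_l}$. Then $|\zeta_l|\le4$, and $\zeta_l$ has conditional mean zero on clean pairs. The function $f_l(t)=t^2-2\zeta_lt$ is 10-Lipschitz on $[-1,1]$. By (4), $\mathbb Ef_l(\Delta_{e_l})\ge\|\Delta\|_2^2/\mu-8\mu\varepsilon$ for every error matrix. Optimality gives $\sum f_l(\Delta_{e_l})\le0$ at $\Delta=\widehat D-\overline D$. Apply Proposition 2 to $f_l/10$ with $\omega=1$ and $\tau=1/(20\mu)$. ∎

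For $m\le n^2$ this improves on (1), and it removes the logarithm from (2). The bound of [3] also covers the error in the outlier matrix $\overline S_{ij}=\bar s_{ij}(\bar s_{ij}+2\bar d_{ij})$. For $m\le n^2$ the zero matrix already meets that part, since $\|\overline S\|_F^2\le k\max\overline S_{ij}^2$. We return to the outliers in Section 4.

We turn to the sharp rate for fixed outliers and Gaussian noise. We need a loss whose expectation charges an overestimate quadratically, but charges very little for an underestimate of any size. It is built from the continuous analogue of a Chebyshev polynomial, known in antenna theory as the van der Maas function.

**Lemma 3.** Let $a=2\sqrt{\log M}$ and $\xi\sim\mathcal N(0,1)$. There is a bounded function $\psi$ with $\sup|\psi'|\le CM^{1/6}$ such that $g(x)=\mathbb E\psi(x-\xi)$ satisfies

$$g\ge0\ \text{ on }\mathbb R,\qquad g(x)\ge x^2\ \text{ on }[0,a],\qquad g(x)\le C\min\{x^2,a^{-6}\}\ \text{ for }x\le0.$$

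*Proof.* Note that $a\ge1$. Put $b=a/100$ and define

$$G(x)=\cosh\big(b\sqrt{x(2a-x)}\big),\qquad g=\frac{4(G-1)^2}{a^2b^4}.$$

The function $G$ is entire of exponential type $b$. On $[0,2a]$ we have $1\le G\le e^{ab}$. Elsewhere on $\mathbb R$ it is a cosine, so $|G|\le1$. Also $G(x)-1\ge ab^2x/2$ on $[0,a]$, and $|G(x)-1|\le3ab^2|x|/2$ on $[-a,0]$. The three properties of $g$ follow, and $\sup_{\mathbb R}g\le Ce^{2ab}$.

Bernstein's inequality [18, Theorem 11.1.2] states that $\sup_{\mathbb R}|f'|\le\sigma\sup_{\mathbb R}|f|$ for entire $f$ of exponential type $\sigma$. Hence $|g^{(j)}|\le C(2b)^je^{2ab}$ on $\mathbb R$. Define

$$\psi=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\,g^{(2j)}.$$

Then $|\psi^{(i)}|\le C(2b)^ie^{2b^2+2ab}\le C(2b)^iM^{0.09}$ for all $i\geq0$. This gives the bound on $\psi'$. It also allows us to integrate the Taylor series of $\psi$ term by term:

$$\mathbb E\psi(x-\xi)=\sum_{i,j\ge0}\frac{(1/2)^i(-1/2)^j}{i!\,j!}\,g^{(2i+2j)}(x)=g(x).\qquad∎$$

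We define the estimator in units where $R=1$. Put $\delta=M^{-1/6}$ and $\phi(u)=\min\{\sqrt u,u/\delta\}$. The function $\phi$ is $\delta^{-1}$-Lipschitz, and $0\le\sqrt u-\phi(u)\le\delta$. Let

$$\ell(\rho,y)=\eta^2\psi\Big(\frac{\rho-y}\eta\Big)+8\big(\rho-(y+a\eta/2)_+\big)_+^2,\qquad L(D)=\frac1m\sum_l\ell\big(\phi(D_{e_l}),\tilde d_l\big).$$

This loss detects only overestimates. We therefore compare candidates in pairs, in the manner of Birgé's test-based estimators [19]. With $\lambda=8\mu K$, define

$$T(D,D')=\|(D'-D)_+\|_2^2-\tfrac13\|D'-D\|_2^2-\lambda\big(L(D')-L(D)\big),$$

$$\widehat D\in\arg\min_{D\in\mathcal E}\ \max_{D'\in\mathcal E}T(D,D').\tag{10}$$

A minimizer exists by compactness. The definition uses neither $\varepsilon$ nor $\beta$.

**Theorem 2.** Let Assumption 1 hold with fixed outliers, standard Gaussian $\xi_l$ and $0<\eta\le R$. With probability at least $1-2e^{-n}$, the estimator (10) satisfies

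$$\|\widehat D-\overline D\|_2^2\le C_*\Big(R^4\beta+\frac{R^2\eta^2\varepsilon}{\log^3M}+R^4M^{-1/3}\Big).$$

*Proof.* Write $\overline L(D)=\mathbb EL(D)$. Given a pair $e$ and $\rho\in[0,1]$, the first term of $\ell$ has mean $\eta^2g(x)$, where $x=(\rho-\bar d_e-\bar s_e)/\eta$.

We first bound $\overline L(\overline D)$. Here $\rho=\phi(\overline D_e)\le\bar d_e$, so $x\le0$. By Lemma 3, $\eta^2g(x)$ is at most $C\eta^2a^{-6}$ on corrupted pairs and at most $C\delta^2$ on clean pairs. The second term of $\ell$ is at most $8\eta^2(-\xi-a/2)_+^2$, whose mean is at most $8e^{-a^2/8}=8M^{-1/2}$. Thus

$$\overline L(\overline D)\le C(\mu\eta^2\varepsilon a^{-6}+\delta^2).\tag{11}$$

Next we bound $\overline L(D)$ from below. Both terms of $\ell$ have nonnegative mean on every pair. On a clean pair with $x>0$, their sum has mean at least $\eta^2x^2$. For $x\le a$ this follows from Lemma 3. For $x>a$, the second term is at least $2\eta^2x^2$ on the event $\xi\le0$, which has probability $1/2$.

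For $\Delta=D-\overline D$ we have $(\Delta_e)_+\le2(\phi(D_e)-\bar d_e)_++2\delta$. By (4),

$$H_2(\Delta)\le8\mu\overline L(D)+8\delta^2.\tag{12}$$

The map $u\mapsto\ell(\phi(u),y)$ is $B$-Lipschitz on $[0,1]$ for every $y$, with $B=CM^{1/3}$. Apply Proposition 2 to its increments from $\overline D_{e_l}$, divided by $B$, with $\omega=1$ and $\tau=1/(12\lambda B)$. With probability at least $1-2e^{-n}$, all $D\in\mathcal E$ satisfy

$$\lambda\big(\overline L(D)-\overline L(\overline D)\big)\le\lambda\big(L(D)-L(\overline D)\big)+\tfrac1{12}\|\Delta\|_2^2+C_*M^{-1/3}.\tag{13}$$

Insert (11)–(13) into (7) with $p=2$. This gives

$$\max_{D\in\mathcal E}T(\overline D,D)\le\Gamma:=C_*\big(\beta+\eta^2\varepsilon a^{-6}+M^{-1/3}\big).$$

In particular $T(\overline D,\widehat D)\le\Gamma$. By (10), also $T(\widehat D,\overline D)\le\Gamma$. When we add these two inequalities, the terms in $L$ cancel, and we obtain $\frac13\|\widehat D-\overline D\|_2^2\le2\Gamma$. ∎

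The next theorem gives the matching lower bounds.

**Theorem 3.** Let the sampling be uniform and the noise Gaussian. Suppose that $0<\eta\le R$, $2n\le m\le n^{3/2}$ and $80n\le\kappa\le k\le N$. There is an absolute $c_0>0$ such that the following hold for every estimator $\widehat D$, already for $r=1$.

(a) Over all configurations and all fixed outliers with at most $k$ nonzero entries and $\kappa_q\le\kappa$,

$$\sup\mathbb E\|\widehat D-\overline D\|_2^2\ge c_0\Big(R^4\frac\kappa N+\frac{R^2\eta^2}{\log^3M}\,\frac kN\Big).$$

(b) Over all configurations and all outliers allowed by Assumption 2 with $\kappa_q\le\kappa$,

$$\sup\mathbb E\|\widehat D-\overline D\|_1\ge c_0\Big(R^2\frac\kappa N+\frac{R\eta}{\sqrt{\log M}}\Big).$$

*Proof.* It suffices to obtain each term separately.

**The block terms.** Take disjoint sets $I,I'$ of size $\lfloor\sqrt\kappa/2\rfloor$. Place $I$ at $1/2$ and all points outside $I\cup I'$ at 0. In one instance, place $I'$ at $-1/2$ and use no outliers. In the other, place $I'$ at $1/2$ and add the outlier 1 between $I$ and $I'$.

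Both instances are admissible by Lemma 1, and their data have the same law. Their EDMs differ by 1 in $2|I||I'|$ entries. This gives the first term in (a) and in (b).

**A family of configurations.** Let $t\le n/2$ and $w\le1/2$, and let $\sigma$ be uniform on $\{0,1\}^t$. Place point $i\le t$ at $1/2+w\sigma_i$, and the other points at 0. A pair $e$ that meets $\{1,\dots,t\}$ has distance $u_e$ or $u_e+w$, where $u_e$ does not depend on $\sigma$. Call it *short* or *long* accordingly.

We will corrupt only such pairs, in such a way that flipping any one $\sigma_i$ changes the law of the data by at most $1/4$ in total variation. Every test for $\sigma_i$ then errs with probability at least $3/8$. For $i\le t<j$, the two possible values of $\overline D_{ij}$ differ by at least $w$. Hence

$$\mathbb P\big(|\widehat D_{ij}-\overline D_{ij}|\ge w/2\big)\ge3/8\qquad(i\le t<j).\tag{14}$$

**The noise term in (a).** Put $d=\lceil\log_2(16M)\rceil$, $b=\sqrt{d/(4e)}$ and $v=b/(4d^2)$. Thus $v\asymp\log^{-3/2}M$. Consider the nodes $x_j=\frac b2(1-\cos\frac{j\pi}d)$ for $0\le j\le d$. Lagrange interpolation gives coefficients $\gamma_j$ such that $P(-v)=\sum_j\gamma_jP(x_j)$ for all polynomials $P$ of degree at most $d$.

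The product formula shows that $\gamma_j$ has sign $(-1)^j$ and that $\gamma_0\ge1$. Take $P(x)=T_d(1-2x/b)$, where $T_d$ is the Chebyshev polynomial. This gives

$$\sum_j|\gamma_j|=T_d(1+2v/b)\le\exp\big(2d\sqrt{v/b}\big)=e.$$

Therefore the positive measures

$$\delta_{-v}+\sum_{j\text{ odd}}|\gamma_j|\delta_{x_j}\qquad\text{and}\qquad\sum_{j\text{ even}}\gamma_j\delta_{x_j}$$

have equal moments up to order $d$, and their common mass is at most 2. Normalize them to probability measures $\nu_0,\nu_1$ on $[-b,b]$. Each puts mass at least $1/2$ on its leftmost point, which is $-v$ for $\nu_0$ and 0 for $\nu_1$.

The standard normal density $\varphi$ satisfies $\varphi(y-x)/\varphi(y)=\sum_j\mathrm{He}_j(y)x^j/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal in $L^2(\varphi)$, with squared norms $j!$. By Cauchy–Schwarz,

$$\mathrm{TV}(\nu_0*\varphi,\nu_1*\varphi)\le\Big(\sum_{j>d}\frac{b^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>d}4^{-j}\Big)^{1/2}\le\frac1{16M}.$$

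Take $t=\lfloor k/(2n)\rfloor$ and $w=\eta v/2$. Given $\sigma$, draw the $\bar s_e$ independently so that $2(\bar d_e+\bar s_e-u_e-w)/\eta$ has law $\nu_0$ on short pairs and $\nu_1$ on long pairs. Then $\bar s\ge0$, it has at most $2tn\le k$ nonzero entries, and each pair is clean with probability at least $1/2$. By Lemma 1, $\kappa_q\le\kappa_{1/4}\le80n$ outside an event of probability $e^{-n}$.

Given $\sigma$ and the sampled pairs, the data on different pairs are independent. By sufficiency of the mean, up to four measurements of one pair can be simulated from a single measurement with noise level $\eta/2$. On average $2M$ samples involve a given point. So flipping $\sigma_i$ changes the law of the data by at most

$$\frac{2M}{16M}+n\binom m5\Big(\frac2N\Big)^5\le\frac18+9n^{-3/2}\le\frac14.$$

The second term accounts for pairs that are drawn at least five times.

Thus (14) holds. After we discard the inadmissible outlier matrices, the event in (14) still has probability at least $1/3$. Since $t(n-t)\ge k/8$, the maximal risk is at least $kw^2/(96N)$.

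**The noise term in (b).** Take $t=\lfloor n/2\rfloor$ and $h_{ij}=1/2$ for $i\neq j$, so that $\kappa_q=0$. Let $\Phi$ be the normal distribution function. Define $z>1$ by $\Phi(-z)=1/(8M)$, and put $v=1/(6z)$ and $w=\eta v$.

By log-concavity, $\Phi(x-v)/\Phi(x)$ is nondecreasing. Hence $F(x)=(2\Phi(x-v)-\Phi(x))_+$ is a distribution function, and $F\le\Phi$. On short pairs with $\chi_l=0$, set

$$s_l=\eta\big(F^{-1}(\Phi(\xi_l))-\xi_l\big)\ge0.$$

Set $s_l=0$ otherwise. Then $(\tilde d_l-u_{e_l})/\eta$ has distribution function $\max\{\Phi(x)/2,\Phi(x-v)\}$ on short pairs, and $\Phi(x-v)$ on long pairs.

Since $\varphi(x)/\Phi(-x)\le x+1$ for $x\ge0$, we have $\Phi(-z-v)/\Phi(-z)\ge e^{-3zv}\ge1/2$. So the two distribution functions agree on $[-z,\infty)$, and the two laws differ by at most $1/(8M)$ in total variation. Flipping $\sigma_i$ therefore changes the law of the data by at most $2M/(8M)=1/4$. Now (14) gives the claim. ∎

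The errors are bounded, so for $m\le n^{3/2}$ the upper bounds also hold in expectation. Theorems 2 and 3(a) thus show that (3) is the minimax rate whenever it exceeds $R^4M^{-1/3}$. Likewise, Corollary 1(b) and Theorem 3(b) show that the convex model (6) is minimax for the mean absolute error under Assumption 2, up to an additive $O(R^2M^{-1/2})$. The term $k/n^2$ in (2) corresponds to the extreme case $\kappa\asymp k$, in which a constant share of the outliers fills one block.

## 4 Recovery of the embedding dimension and detection of outliers

Any of the estimators above can be thresholded. Fix $t>0$, and flag measurement $l$ if $\tilde d_l-\widehat D_{e_l}^{1/2}>2t$. Call the measurement *misjudged* if it is flagged although $s_l=0$, or not flagged although $s_l>4t$.

**Theorem 4.** Let $r_0=\operatorname{rank}(J\overline DJ)\ge1$. With probability at least $1-2e^{-n}$, the following hold for every $\widehat D\in\mathcal E$ with $\|\widehat D-\overline D\|_2^2\le R^4\Gamma$.

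(a) If $nR^2\sqrt\Gamma\le\tau<\lambda_{r_0}(-J\overline DJ)-nR^2\sqrt\Gamma$, then $-J\widehat DJ$ has exactly $r_0$ eigenvalues above $\tau$.

(b) The fraction of misjudged measurements is at most

$$\frac1m\#\{l:|\eta\xi_l|>t\}+C\mu\Big(\frac Rt\Big)^4\Big(\Gamma+\frac rM\Big).$$

*Proof.* Put $\Delta=\widehat D-\overline D$. Part (a) follows from Weyl's inequality, since $\|J\Delta J\|_F\le\|\Delta\|_F\le n\sqrt\Gamma$.

For (b), suppose that $|\eta\xi_l|\le t$ and $|\Delta_{e_l}|\le t^2$. Then $|\widehat D_{e_l}^{1/2}-\bar d_{e_l}|\le t$, so the residual is within $2t$ of $s_l$ and the measurement is not misjudged. Proposition 2 with $f_l(x)=x^2/2$ on $[-1,1]$ gives

$$\frac1m\sum_l\Delta_{e_l}^2\le C\mu(\Gamma+r/M).$$

Markov's inequality now bounds the fraction of $l$ with $|\Delta_{e_l}|>t^2$. ∎

Part (b) is not an exact support recovery statement like [3, Theorem 2]. That theorem, however, needs every outlier to exceed the total Frobenius error of the outlier estimate. Here the required size depends only on the noise and the error per entry.

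## 5 Examples

The following examples evaluate the bounds analytically. The parameters $r,q,\mu,R$ are fixed, and $m\le n^2$.

**Example 1.** Suppose that the clean pairs form a $2qn$-regular graph whose nontrivial eigenvalues are at most $\lambda$ in absolute value. The expander mixing lemma gives $h(I,I')\ge2q|I||I'|-\lambda\sqrt{|I||I'|}$, so $\kappa_q\le\lambda^2/q^2$. If $\lambda=O(\sqrt n)$, then $\beta=O(1/n)$. Lemma 1 gives the same conclusion for random patterns.

With $q=0.005$, 99% of the pairs are corrupted, and neither (1) nor (2) tends to zero. Model (6) has error $O(n/m)$ without noise and is consistent under sub-Gaussian noise. Under Gaussian noise, estimator (10) has mean squared error $O(\log^{-3}(m/n))$.

**Example 2.** Suppose that each point has at most $\gamma n$ corrupted distances, in arbitrary positions. A block $I\times I'$ contains at most $\gamma n\min\{|I|,|I'|\}$ outliers, so $\kappa_q\le(4\gamma n/3)^2$. The outlier term in (2) can be of order $\gamma\log n$. In Theorem 2 it is $O(\gamma^2+\eta^2\gamma/\log^3M)$.

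**Example 3.** The sign condition is essential. Split the pairs into two classes at random, and report the distances of two different configurations on the two classes. Each configuration then has $\beta=O(1/n)$ with high probability. If outliers of both signs are allowed, no method can tell which configuration is the true one.

## 6 Conclusions

Positive outliers limit Euclidean embedding in two ways. Large corrupted blocks cost $R^4\beta$. Outliers that hide in Gaussian noise cost $R^2\eta^2\varepsilon/\log^3(m/n)$. Both terms are unavoidable, and neither forces the outliers to be sparse.

Several questions remain open. We do not know how to attain (3) in polynomial time, and our squared error bound for the convex model has the slower noise term $R^3\eta/\sqrt{\log(m/n)}$. For general patterns, our constant $K$ is large and grows at least exponentially with $r$. The tuning that gives consistency at a fixed noise level uses the noise law. Finally, we have not optimized the remainder $M^{-1/3}$ or the range $m\le n^{3/2}$ of the lower bound.
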